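# A dimension threshold for localization in singular learning theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A growing penalty is often used in place of restricting a Gibbs posterior to a small neighborhood of a minimum. Dury gave weights for which this substitution preserves the local learning coefficient. We determine when it also preserves the multiplicity and the limiting averages of bounded analytic quotients. Losses and penalties are analytic, and the minimum is an interior point where the prior has a smooth positive density. In dimensions $d\le4$, all of Dury's weights preserve these quantities. In every dimension $d\ge5$, each penalty admits a polynomial loss for which no weights preserve them. Such failure is possible at multiplicity $m$ exactly when $2\le m\le d-3$. The positive result rests on a real version of the Nicaise–Xu theorem on poles of maximal order.

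## 1 Setup and main theorem

### 1.1 Framework

Let $W\subseteq\mathbb R^d$ be closed with $0\in W^\circ$. Let $\mu$ be a probability measure on $W$ with a smooth positive density near $0$. A *loss* $K$ and a *localizer* $R$ are real analytic functions on a neighborhood of $W$, nonnegative on $W$ and zero at $0$. We require that the germ of $K$ at $0$ be nonzero, and that $R$ be bounded away from zero on $W$ outside each neighborhood of $0$. The usual localizer is $R=|w|^2$.

We compare the *localized* and *restricted* posterior averages

$$
\langle\phi\rangle_{A,\gamma}=\frac{\int_W\phi\,e^{-AK-\gamma R}\,d\mu}{\int_We^{-AK-\gamma R}\,d\mu},
\qquad
\langle\phi\rangle_A^\delta=\frac{\int_{R\le\delta}\phi\,e^{-AK}\,d\mu}{\int_{R\le\delta}e^{-AK}\,d\mu}.
$$

Here $A$ is the sample size times the inverse temperature. Put $L=\log A$. The local learning coefficient $\lambda$ and its multiplicity $m\in\{1,\dots,d\}$ are defined by

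$$
\int_{R\le\delta}e^{-AK}\,d\mu\asymp A^{-\lambda}L^{m-1}\qquad(A\to\infty),
$$

for small fixed $\delta$. The classical expansion of this integral [15] gives

$$
\langle AK\rangle_A^\delta=\lambda-\frac{m-1}{L}+o(1/L).\tag{1}
$$

An *observable* is a bounded measurable function on $W$ that, near $0$, agrees almost everywhere with a quotient of analytic functions. For example, if $f_1,f_2$ are analytic and $f_i^2\le CK$, then $g=f_1f_2/K$ is an observable, and $\langle AKg\rangle=A\langle f_1f_2\rangle$. Lemma 2.2 shows that the following limits exist:

$$
\bar g:=\lim_{\delta\to0}\lim_{A\to\infty}\langle g\rangle_A^\delta,
\qquad
\lim_{\delta\to0}\lim_{A\to\infty}\langle AKg\rangle_A^\delta=\lambda\bar g.\tag{2}
$$

### 1.2 Faithful localization and the main theorem

A *schedule* is a sequence of weights $(A,\gamma)$ with $A\to\infty$ and $\gamma\ge0$. We suppress its index. Call it *admissible* if

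$$
\gamma/L\longrightarrow\infty,\qquad(\log\gamma)/L\longrightarrow0.\tag{3}
$$

Lau, Furman, Wang, Murfet and Wei [10] introduced the quadratic localizer as a surrogate for restriction to a ball. Dury [4, Theorem 1.4] proved that $\langle AK\rangle_{A,\gamma}\to\lambda$ along every admissible schedule. The same surrogate is used to compute other quantities, including the covariances that define local Bayesian influence functions [8]. We ask whether Dury's theorem extends to all of (1) and (2).

**Definition 1.1.** A schedule is *faithful* for $K$ if, for every observable $g$,

$$
\langle AK\rangle_{A,\gamma}=\lambda-\frac{m-1}{L}+o(1/L),\qquad
\langle g\rangle_{A,\gamma}\to\bar g,\qquad
\langle AKg\rangle_{A,\gamma}\to\lambda\bar g.
$$

**Theorem 1.2.** *Fix $W,\mu,R$ as in Section 1.1, and let $1\le m\le d$.*

1. *If $m=1$ or $m\ge d-2$, every admissible schedule is faithful for every loss of multiplicity $m$. This covers all losses when $d\le4$.*
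2. *If $2\le m\le d-3$, there is a polynomial loss of multiplicity $m$ for which no schedule, admissible or not, is faithful. It is the KL divergence of a realizable Gaussian model. There are two observables such that no schedule gives $\langle g\rangle_{A,\gamma}\to\bar g$ for both.*

For the quadratic localizer, the failure can be computed exactly. Write $w=(u,x,z)\in\mathbb R\times\mathbb R^3\times\mathbb R$. Take the model $N(\theta(w),I_4)$ with true distribution $N(0,I_4)$, where

$$
\theta(w)=u\,(|x|^2-z^8)(1-z)^2\,(x,z).\tag{4}
$$

Its KL divergence is $K=|\theta|^2/2$, and its centered loss at an observation $X$ is $f(X,w)=K(w)-X\cdot\theta(w)$.

**Theorem 1.3.** *For the model (4), let $\mu$ be uniform on $[-2,2]^5$ and $R=|w|^2$. Put $f_\pm=f(X_\pm,\cdot)$ with $X_\pm=(\pm2,0,0,1)$. The restricted posteriors satisfy, for small $\delta$,*

$$
\langle AK\rangle_A^\delta=\frac12-\frac1L+o(1/L),\qquad
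\lim_{\delta\to0}\lim_{A\to\infty}A\operatorname{Cov}_A^\delta(f_+,f_-)=1.
$$

*Along every admissible schedule, the localized posteriors satisfy*

$$
\langle AK\rangle_{A,\gamma}=\frac12+o(1/L),\qquad
A\operatorname{Cov}_{A,\gamma}(f_+,f_-)\longrightarrow-\frac16.
$$

Thus localization returns the correct learning coefficient, but reports multiplicity one instead of two and reverses the sign of an influence function. Both theorems concern population losses. For compact $W$ and admissible schedules with sufficiently small sampling noise, including Dury's choice, Remark 4.1 transfers the limits to empirical losses.

The obstruction comes from the first condition in (3). A stratum of multiplicity $m$ outweighs one of multiplicity $m-1$ only by a factor $L$. Excluding distant minima requires $\gamma\gtrsim L$, and a sufficiently thin stratum then loses more than this factor. Our thin strata are made of real spheres collapsing to a point. This mechanism is related to Varchenko's counterexample to semicontinuity of real singularity exponents [14].

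To exclude thin strata when $m\ge d-2$, we compare real and complex thresholds, which differ in general [13]. The closest earlier result is due to Nicaise and Xu [12, Theorem 2.4]. They identify the complex threshold from a stratum of a resolution whose divisors have equal weight and which meets no other divisor over the given point. Theorem 3.1 treats a curve stratum that may meet other divisors, and places conditions only at its real points. Its proof adapts their minimal model argument.

## 2 Reduction to exponents on a resolution

### 2.1 Chart integrals

Let $\mathcal O=\mathbb R\{w\}$, with maximal ideal $\mathfrak m$. A *resolution* of $F\in\mathcal O\setminus\{0\}$ will mean a projective birational morphism $\pi:Y\to\operatorname{Spec}\mathcal O$ with $Y$ regular, together with a simple normal crossing divisor $\sum E_i$. This divisor contains the exceptional locus and the zeros of $F$, and $\pi^{-1}(0)$ is a union of its components. Such resolutions exist by Hironaka's theorem. Write $\nu_i-1$ for the order of the Jacobian along $E_i$.

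Fix an observable $g$. By linearity we may assume $1\le g\le2$. Resolve the product of $K$, $R$, and the numerator and denominator of $g$. Let $a_i,b_i$ be the orders of $K,R$ along $E_i$. At each real point $p\in\pi^{-1}(0)$ there are coordinates in which

$$
K=u(x)|x|^a,\qquad R=v(x)|x|^b,\qquad d\mu=h(x)|x|^{\nu-\mathbf 1}dx,
$$

with $u,v,h$ smooth and positive. Powers here use multi-index notation. A coordinate that defines no $E_i$ has $(a_i,b_i,\nu_i)=(0,0,1)$. In these coordinates $g$ is a unit times a bounded Laurent monomial, so it is analytic.

The minimum of $\nu_i/a_i$ over these charts is $\lambda$. Define

$$
k(p)=\#\{i:\nu_i=\lambda a_i\},\qquad
\kappa(p)=\min_{b_i>0}\frac{\nu_i-\lambda a_i}{b_i}\ge0,
$$

so that $m=\max_pk(p)$. If $\kappa(p)>0$, let $j(p)$ be the number of indices attaining this minimum. Otherwise put $j(p)=1$. For $k(p)\ge1$, set

$$
\Phi_p(s,\gamma)=s^{k(p)-1}\gamma^{-\kappa(p)}(\log\gamma)^{j(p)-1}.
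$$

Cover the real points of $\pi^{-1}(0)$ by finitely many such charts, whose centers realize every occurring triple $(k,\kappa,j)$. Choose subordinate smooth functions $\psi_p\ge0$, positive at the centers, that sum to $\chi\circ\pi$. Here $0\le\chi\le1$ has small support and equals one near $0$. Let $\Phi$ be the sum of the $\Phi_p$ over centers with $k(p)\ge1$. We split charts into orthants and rescale these to $[0,1]^d$.

The next lemma is the usual Mellin expansion, with its dependence on the amplitude recorded.

**Lemma 2.1.** *Let $\lambda>0$, $\nu\in(0,\infty)^d$ and $a\in\mathbb N_0^d$. Suppose $\nu_i\ge\lambda a_i$, with equality on a set $I$ of size $k$. Let $u>0$ and $\psi$ be smooth on $[0,1]^d$, with $\psi=0$ near the faces $x_i=1$. Put*

$$
J(s)=e^{\lambda s}\int_{[0,1]^d}\psi\exp(-e^sux^a)\,x^{\nu-\mathbf 1}dx.
$$

*There is a polynomial $P$ of degree less than $k$, zero if $k=0$, such that*

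$$
|J(s)-P(s)|+|J'(s)-P'(s)|\le C\|\psi\|_{C^d}e^{-\varepsilon s}\qquad(s\ge0).
$$

*The constants $C,\varepsilon>0$ do not depend on $\psi$. For $k\ge1$, the coefficient of $s^{k-1}$ is*

$$
\frac{\Gamma(\lambda)}{(k-1)!\prod_{i\in I}a_i}\int_{x_I=0}\psi\,u^{-\lambda}\prod_{i\notin I}x_i^{\nu_i-\lambda a_i-1}dx_i.\tag{5}
$$

*Proof.* Integrate by parts once in each variable:

$$
\zeta(z):=\int\psi u^{-z}x^{\nu-za-\mathbf 1}dx
=\prod_i(za_i-\nu_i)^{-1}\int\partial_1\cdots\partial_d(\psi u^{-z})\,x^{\nu-za}dx.
$$

For small $\varepsilon$, this continues $\zeta$ to $\lambda/2\le\operatorname{Re}z\le\lambda+\varepsilon$. The only possible pole is $\lambda$, of order at most $k$. Away from it, $|\zeta(z)|\le C\|\psi\|_{C^d}(1+|z|)^d$. Mellin inversion gives

$$
J(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=\lambda/2}\Gamma(z)\zeta(z)e^{(\lambda-z)s}dz.
$$

Move the contour to $\operatorname{Re}z=\lambda+\varepsilon$. The residue gives $P$ and (5). The exponential decay of $\Gamma$ on vertical lines gives both remainder bounds. □

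In particular, comparison with smooth cutoffs gives, for $k\ge1$,

$$
\int_{[0,1]^d}e^{-Bx^a}x^{\nu-\mathbf 1}dx\asymp B^{-\lambda}(1+\log_+B)^{k-1}\qquad(B\ge1).\tag{6}
$$

The upper bound holds for every $B>0$.

### 2.2 The restricted posterior

Use (5) with weights $\psi_ph$, and sum over the charts with $k(p)=m$. This defines a finite positive measure $\omega$ on the real resolution. It is the standard leading measure of Laplace asymptotics; see also [9].

**Lemma 2.2.** *The limits (2) exist, and*

$$
\bar g=\lim_{\gamma\to\infty}\frac{\int g\,e^{-\gamma R}d\omega}{\int e^{-\gamma R}d\omega}.
$$

*Proof.* Apply Lemma 2.1 with fixed amplitudes. On the resolution we obtain the weak limits

$$
A^\lambda L^{1-m}\chi e^{-AK}\mu\to\omega,\qquad
A^\lambda L^{1-m}\chi AKe^{-AK}\mu\to\lambda\omega.\tag{7}
$$

On each stratum $x_I=0$, the function $R$ is analytic and vanishes at the center. Hence $\omega(R=\delta)=0$ for $\delta>0$. For small $\delta$, the two inner limits in (2) are therefore $\int_{R\le\delta}g\,d\omega/\omega(R\le\delta)$ and $\lambda$ times this ratio.

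On each stratum, either $R$ vanishes identically or Lemma 2.1 applies with phase $R$. Summing gives

$$
\int g\,e^{-\gamma R}d\omega\sim c_g\gamma^{-\kappa}(\log\gamma)^{j-1},\qquad c_g>0.
$$

The exponents are the same for $g$ and for $1$, since $1\le g\le2$. Karamata's Tauberian theorem [5, XIII.5] yields

$$
\int_{R\le\delta}g\,d\omega\sim\frac{c_g}{\Gamma(1+\kappa)}\delta^\kappa\bigl(\log(1/\delta)\bigr)^{j-1}.
$$

Both ratios tend to $c_g/c_1$. □

### 2.3 The localized posterior

Put $\mathcal Z^g(s,\gamma)=\int_Wg\exp(-e^sK-\gamma R)\,d\mu$. Let $P_\gamma^g$ be the sum of the polynomials of Lemma 2.1 for the amplitudes $\psi_phge^{-\gamma R}$. It has degree at most $m-1$, and its coefficient of $s^{m-1}$ is $\int ge^{-\gamma R}d\omega$.

**Proposition 2.3.** *Fix an admissible schedule and $\xi>0$. At $s=\xi L$, the difference $e^{\lambda s}\mathcal Z^g(s,\gamma)-P_\gamma^g(s)$ and its $s$-derivative are $O(A^{-\varepsilon})$ for some $\varepsilon>0$. Moreover, eventually*

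$$
C^{-1}\Phi(\xi L,\gamma)\le P_\gamma^g(\xi L)\le C\,\Phi(\xi L,\gamma),\tag{8}
$$

*where $C$ does not depend on $\xi$.*

*Proof.* The amplitudes have $C^d$ norm $O(\gamma^d)=A^{o(1)}$. The part weighted by $1-\chi$, and its derivative, contribute $O(e^{\lambda s-c\gamma})$. Lemma 2.1 and (3) give the first assertion.

Since $\Phi(\xi L,\gamma)\ge A^{-o(1)}$, these errors are negligible in (8). So are the charts with $k(p)=0$. In the other charts, bound the units by constants and, for the lower bound, pass to a smaller cube. This multiplies $e^s$ and $\gamma$ by constants. It therefore suffices to show

$$
\int_{[0,1]^d}\exp(-e^sx^a-\gamma x^b)\,x^{\nu-\mathbf 1}dx\asymp e^{-\lambda s}\Phi_p(s,\gamma)
$$

when $\gamma\to\infty$ and $\log\gamma=o(s)$.

If $\kappa(p)=0$, some $i\in I$ has $b_i>0$. For the upper bound, discard $\gamma x^b$ and use (6). For the lower bound, restrict to $x_i\le1/\gamma$, rescale $x_i$, and use (6). The powers of $\gamma$ cancel because $\nu_i=\lambda a_i$.

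If $\kappa(p)>0$, then $x^b$ involves only the variables $y=(x_i)_{i\notin I}$. Integrating over $x_I$ by (6) gives the upper bound

$$
Ce^{-\lambda s}s^{k(p)-1}\int e^{-\gamma y^b}y^{\nu-\lambda a-\mathbf 1}dy.
$$

By (6), the last integral is $\asymp\gamma^{-\kappa(p)}(\log\gamma)^{j(p)-1}$. A matching lower bound holds with this integral restricted to $y^a\ge e^{-s/2}$. The omitted part is $O(e^{-\varepsilon s})$ by Markov's inequality, which is negligible. □

**Corollary 2.4.** *Along an admissible schedule, $\langle AKg\rangle_{A,\gamma}=\lambda\langle g\rangle_{A,\gamma}+O(1/L)$ for every observable. The schedule is faithful if, on every resolution as above,*

$$
\Phi_q(L,\gamma)=o\Bigl(\max_{k(p)=m}\Phi_p(L,\gamma)\Bigr)\qquad\text{whenever }1\le k(q)<m.\tag{9}
$$

*Proof.* Differentiating $\log\mathcal Z^g$ gives

$$
\frac{\langle AKg\rangle_{A,\gamma}}{\langle g\rangle_{A,\gamma}}
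=\lambda-\frac{(P_\gamma^g)'(L)}{P_\gamma^g(L)}+O(A^{-\varepsilon}).\tag{10}
$$

By (8), the polynomials $Q(\xi)=P_\gamma^g(\xi L)/\Phi(L,\gamma)$ are bounded at $\xi=1,\dots,m$. Their coefficients are thus bounded. Also $Q(1)\ge C^{-1}$, which proves the first assertion.

Under (9), every subsequential limit of $Q$ lies between $C^{-1}\xi^{m-1}$ and $C\xi^{m-1}$ on $(0,\infty)$. It is therefore a multiple of $\xi^{m-1}$. Hence

$$
L\frac{(P_\gamma^g)'(L)}{P_\gamma^g(L)}\to m-1,\qquad
P_\gamma^g(L)\sim L^{m-1}\int ge^{-\gamma R}d\omega.
$$

Apply this to $g$ and to $1$, and use (10) and Lemma 2.2. □

## 3 Local geometry

### 3.1 Real curves and the complex threshold

Let $d\ge2$. Fix a resolution of $F\in\mathfrak m\setminus\{0\}$ and a rational number $c>0$. Put

$$
\alpha_i=\nu_i-c\operatorname{ord}_{E_i}F.
$$

The complex log canonical threshold $\operatorname{lct}_0(F)$ is the minimum of $\nu_i/\operatorname{ord}_{E_i}F$ over all divisors, including those without real points. A *real corner* is a real point of $\pi^{-1}(0)$ lying on $d$ divisors with $\alpha_i=0$.

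**Theorem 3.1.** *Let the curve $C\subseteq\pi^{-1}(0)$ be a component of an intersection of $d-1$ divisors with $\alpha_i=0$. Suppose $C$ has a real point, and every divisor through a real point of $C$ has $\alpha_i\ge0$. Then:*

1. *$\operatorname{lct}_0(F)=c$, so $\alpha_i\ge0$ for every $i$.*
2. *If a real corner exists, then one lies on $C$.*

We use the terminology of [7], and $K_Y$ denotes a canonical divisor. The log canonical (lc) centers of a dlt pair are the finitely many strata of its coefficient-one divisors. The pair has simple normal crossings at their generic points. We need four further facts.

**(F1)** Let $Y\to X$ be a projective birational morphism of smooth real varieties. Let $\Theta$ be a simple normal crossing boundary that is numerically equivalent over $X$ to a klt boundary. The $(K_Y+\Theta)$-minimal model program over $X$ with ample scaling terminates with a relatively nef log canonical divisor. Its models are $\mathbb Q$-factorial and dlt. See [1], and [11] for nonclosed fields; this is the form used in [12, proof of Theorem 2.4].

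**(F2)** Let $(Y,\Theta)$ be a complex dlt pair and $f:Y\to Z$ a birational contraction with $-(K_Y+\Theta)$ relatively ample. The lc centers meeting a given fiber, if there are any, have a least element [2, Proposition 25].

**(F3)** Let $f$ be a proper birational morphism of normal varieties. If $-D$ is $f$-nef and $f_*D\ge0$, then $D\ge0$. Each fiber is then contained in, or disjoint from, the support of $D$ [7, Lemma 3.39].

**(F4)** Let $(Y,\Theta)$ be a dlt pair over $\mathbb R$, proper over $X$ with connected fibers, with $K_Y+\Theta\sim_{\mathbb Q,X}0$. Let $S$ be minimal among the lc centers meeting a given fiber. Every lc center meeting that fiber contains an lc center birational to $S$ over $\mathbb R$ [6, Theorem 10].

*Proof of Theorem 3.1.* Choose an even $n$ with $nc\in\mathbb Z$. The form

$$
(dw_1\wedge\dots\wedge dw_d)^{\otimes n}/F^{nc}
$$

has order $n(\alpha_i-1)$ along $E_i$. Its iterated Poincaré residue is a rational $n$-canonical form $\rho$ on $C$, determined at the generic point $\eta$ of $C$. Where $C$ meets a further divisor $E_i$, the order of $\rho$ is $n(\alpha_i-1)$. Elsewhere its order is zero. The hypothesis therefore says that

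$$
\rho\text{ has no pole of order greater than }n\text{ at a real point}.\tag{11}
$$

The real corners on $C$ are the real poles of order exactly $n$. If a real corner exists, fix one and call it $q$.

*Step 1: reduction to a polynomial.* We first arrange that every divisor through $\eta$ or $q$ lies over $0$. At each of these points at least one divisor, say $x_i=0$, does so. If another divisor $x_j=0$ does not, blow up their intersection and use the chart $x_i=x_i'x_j$. The new divisor $x_j=0$ lies over $0$ and has $\alpha=0$. The stratum is replaced by an isomorphic one with the same residue, since $d\log x_i\wedge d\log x_j=d\log x_i'\wedge d\log x_j$. If the center also contains the other marked point, treat it in the same way. Finitely many steps suffice.

Since $\mathcal O$ is factorial, $Y$ is the blowup of an ideal $\mathfrak a$ of height at least two. The ideal $\mathfrak a\mathcal O_Y$ is then supported on exceptional divisors. Let $\xi\in\{\eta,q\}$. At $\xi$, both $\mathfrak a$ and $F$ are monomial in the divisors through $\xi$, and $\mathfrak m$ vanishes on all these divisors. For every large $M$, therefore,

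$$
\mathfrak m^M\mathcal O_{Y,\xi}\subseteq\mathfrak a\mathcal O_{Y,\xi}\cap F\mathfrak m_\xi.\tag{12}
$$

Put $\mathfrak b=\mathfrak a+\mathfrak m^M$, and choose $h\in\mathfrak a$ generating $\mathfrak a\mathcal O_{Y,\xi}$. Then

$$
\mathcal O[\mathfrak a/h]\subseteq\mathcal O[\mathfrak b/h]\subseteq\mathcal O_{Y,\xi}.
$$

The last ring is a localization of the first, hence of the second. So it is a local ring of the blowup of $\mathfrak b$. As $\mathfrak b$ is $\mathfrak m$-primary, this blowup is the base change of an algebraic blowup $Y_0\to\mathbb A^d_{\mathbb R}$. The two have the same formal neighborhood of the fiber over $0$.

Let $\widetilde F$ be the Taylor polynomial of $F$ of degree less than $M$. By (12), $\widetilde F/F\in1+\mathfrak m_\xi$. Thus $(Y_0,\operatorname{div}\widetilde F)$ has simple normal crossings at the marked points, with the same numerical data and the same residue $\rho$. Take a projective log resolution that is an isomorphism over the simple normal crossing locus [16]. It contains the same smooth projective curve $C$, satisfying (11), and the corner $q$.

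Subadditivity of complex thresholds [3] gives $|\operatorname{lct}_0F-\operatorname{lct}_0\widetilde F|\le d/M$. The conclusion of part 2 depends only on $\rho$. It therefore suffices to treat this algebraic situation. Write $F$ for $\widetilde F$ and $\pi:Y\to X$ for the new resolution. Shrink the Zariski neighborhood $X$ of $0$ so that every $E_i$ meets $\pi^{-1}(0)$. The $E_i$ are now exactly the components of $\pi^*\operatorname{div}F$.

*Step 2: the curve survives a minimal model program.* Put

$$
D_-=\sum_{\alpha_i<0}(-\alpha_i)E_i,\qquad
D_+=\sum_{\alpha_i\ge1}(\alpha_i-\tfrac12)E_i,\qquad
\Theta=\sum_i(1-\alpha_i)E_i+D_+-D_-.
$$

The coefficients of $\Theta$ lie in $(0,1]$ and equal one exactly when $\alpha_i\le0$. The divisor $D_+$ is exceptional, and

$$
K_Y+\Theta=\pi^*(K_X+c\operatorname{div}F)+D_+-D_-.\tag{13}
$$

For small rational $\varepsilon>0$, the boundary $\Theta-\varepsilon\pi^*\operatorname{div}F$ is klt. Run the program in (F1), keeping the same names for strict transforms. Identity (13) holds on every model.

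We claim that every step is an isomorphism at $\eta$. Otherwise, let $f$ be the first extremal contraction whose exceptional locus contains $C$. If $-D_+$ were $f$-ample, the support of $D_+$ would contain that locus. But it does not contain $\eta$. Hence $D_+$ is $f$-nef, and (13) shows that $D_-$ is $f$-ample.

Extend scalars to $\mathbb C$. The curve $C$ stays irreducible, because its smooth model has a real point. Each fiber of $f$ meeting $C$ has positive dimension, so it meets a component of $D_-$. This component and $C$ are both lc centers. By (F2), the least lc center meeting the fiber lies in both of them. It is therefore a point of $C\cap\operatorname{Supp}D_-$.

There are only finitely many lc centers, so $f(C)$ is a single point. That point is fixed by conjugation. The least lc center $x$ in its fiber is then also fixed by conjugation, so $x$ is real.

Since $x$ is an lc center, the pair has simple normal crossings at $x$. The divisors through $x$ are the $d-1$ divisors containing $C$ and one component of $D_-$. Thus $\rho$ has a pole of order greater than $n$ at a real point. This contradicts (11) and proves the claim.

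*Step 3: conclusions.* On the final model, $D_+-D_-$ is nef over $X$. The pushforward of $D_--D_+$ is effective. By (F3), $D_+=0$, and the fiber over $0$ is contained in or disjoint from $\operatorname{Supp}D_-$. This fiber contains $\eta$, which is not in $\operatorname{Supp}D_-$. So the two sets are disjoint.

Near that fiber, (13) now identifies $K_Y+\Theta$ with the pullback of $K_X+c\operatorname{div}F$. Hence $(X,c\operatorname{div}F)$ is log canonical at $0$. Since some $\alpha_i$ vanishes, part 1 follows.

By part 1, $D_-=0$ from the start. Every exceptional locus of the program then lies in $\operatorname{Supp}D_+$, and so misses $q$. On the final model, $q$ is a minimal lc center. By (F4), $C$ contains an lc center birational to $\operatorname{Spec}\mathbb R$. This is a real point at which $\rho$ has a pole of order $n$, proving part 2. □

Part 1 also holds whenever a real corner exists, as is already known from [12]. To recover this case, blow up the corner. The new divisor and $d-2$ of the old ones cut out a real line to which Theorem 3.1 applies.

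### 3.2 Comparing the exponents

Return to the notation of Section 2. Among the points with $k(p)=m$, choose $p$ to minimize $\kappa(p)$ and, subject to this, to maximize $j(p)$.

**Proposition 3.2.** *Suppose $m\ge d-2$ and $\kappa(p)>0$. Every real point $q\in\pi^{-1}(0)$ satisfies $\kappa(q)\ge\kappa(p)$. In case of equality,*

$$
k(q)+j(q)\le m+j(p).
$$

*Proof.* Write $\kappa=\kappa(p)$ and choose a positive integer $r$ with $r\lambda,r\kappa\in\mathbb Z$. Take $F=K^{r\lambda}R^{r\kappa}$ and $c=1/r$, so that

$$
\alpha_i=\nu_i-\lambda a_i-\kappa b_i.
$$

If $\kappa(q)=\kappa$, exactly $k(q)+j(q)$ divisors through $q$ have $\alpha_i=0$. At $p$ this number is $m+j(p)\ge d-1$.

Suppose $m+j(p)=d$. Then $p$ is a real corner, so all $\alpha_i\ge0$. This gives the first assertion, and the second is automatic.

Suppose $m+j(p)=d-1$. Let $C$ be the curve through $p$ cut out by these divisors. One of them has $b_i>0$. Its real points near $p$ map to $0$, since $0$ is an isolated real zero of $R$. Every coordinate $w_l\circ\pi$ is therefore divisible by its local equation, and $C\subseteq\pi^{-1}(0)$.

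Each real point $q\in C$ has $k(q)=m$, hence $\kappa(q)\ge\kappa$. Thus all divisors through $q$ have $\alpha_i\ge0$. Part 1 of Theorem 3.1 gives the first assertion.

A real corner on $C$ would have $k=m$, the same value of $\kappa$, and $j=d-m>j(p)$. This contradicts the choice of $p$. By part 2 there is no real corner anywhere, which gives the second assertion. □

## 4 Posterior limits

### 4.1 Faithful schedules

*Proof of Theorem 1.2, part 1.* We verify (9), which is vacuous for $m=1$. Let $m\ge d-2$, choose $p$ as in Section 3.2, and let $1\le k(q)<m$.

If $\kappa(p)=0$, then $\Phi_p(L,\gamma)=L^{m-1}$, while $\Phi_q(L,\gamma)=O(L^{m-2})$.

If $\kappa(p)>0$, apply Proposition 3.2. When $\kappa(q)>\kappa(p)$, the ratio $\Phi_q/\Phi_p$ tends to zero because $\gamma\to\infty$. When $\kappa(q)=\kappa(p)$,

$$
\frac{\Phi_q(L,\gamma)}{\Phi_p(L,\gamma)}
=L^{k(q)-m}(\log\gamma)^{j(q)-j(p)}
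\le\Bigl(\frac{\log\gamma}{L}\Bigr)^{m-k(q)}\longrightarrow0.
$$

Corollary 2.4 completes the proof. □

### 4.2 Counterexamples

Let $2\le m\le d-3$ and put $\ell=d-m-2\ge1$. After rescaling, assume that $W$ contains $[-2,2]^d$ and that the prior density there is bounded above and below by positive constants. Write

$$
w=(u,x,z)\in\mathbb R^{m-1}\times\mathbb R^{\ell+2}\times\mathbb R,\qquad y=(x,z).
$$

For an integer $N\ge2$, define

$$
\theta(w)=u_1\cdots u_{m-1}\,(|x|^2-z^{2N})(1-z)^2\,y,\qquad K=\tfrac12|\theta|^2.
$$

This is the KL divergence from $N(0,I)$ to $N(\theta(w),I)$. For $\Lambda\ge2$, put

$$
B=\{|u_i|\le\tfrac12\text{ for all }i,\ |y|\le\tfrac12\},\qquad
T_\Lambda=B\cap\{|x|\le\Lambda|z|^N\}.
$$

Let $H(y)=\bigl||x|^2-z^{2N}\bigr|\,|y|$. On $B$ we have $K\asymp(u_1\cdots u_{m-1})^2H^2$, so (6) gives

$$
\int_{|u_i|\le1/2}e^{-AK}du\le CA^{-1/2}L^{m-2}\min(A^{1/2},1/H).
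$$

On $B\setminus T_2$ we have $H\ge\frac34|x|^2|y|$. Its reciprocal is integrable, because $x$ has at least three coordinates. Hence

$$
\int_{B\setminus T_2}e^{-AK}d\mu\le CA^{-1/2}L^{m-2}.\tag{14}
$$

On $T_\Lambda$, substitute $x=|z|^N\xi$. The Jacobian is $|z|^{N(\ell+2)}$, and $H\ge|z|^{2N+1}\bigl||\xi|^2-1\bigr|$. Also

$$
\int_{|\xi|\le\Lambda}\min\bigl(A^{1/2},\bigl||\xi|^2-1\bigr|^{-1}\bigr)d\xi\le C_\Lambda L.
$$

The Łojasiewicz inequality gives an integer $M$, depending only on $R$, with $R\ge c|w|^M$ on $B$. Therefore

$$
\begin{aligned}
\int_{T_\Lambda}e^{-AK-\gamma R}d\mu
&\le C_\Lambda A^{-1/2}L^{m-1}\int_0^{1/2}z^{N\ell-1}e^{-c\gamma z^M}dz\\
&\le C_\Lambda' A^{-1/2}L^{m-1}(1+\gamma)^{-N\ell/M}.
\end{aligned}\tag{15}
$$

Every neighborhood of $0$ contains points with $u=0$ and $|x|=|z|^N\ne0$. Near such a point, $K$ is a unit times a product of $m$ squared coordinates. By (6), this gives a lower bound of order $A^{-1/2}L^{m-1}$ for the unpenalized integral. Together with (14) and (15), it shows that $\lambda=1/2$ and that the multiplicity is $m$. It also shows that, for small $\delta$,

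$$
\langle\mathbf 1_{T_2}\rangle_A^\delta\longrightarrow1.\tag{16}
$$

*Proof of Theorem 1.2, part 2.* Take $N=2dM$ and the observables

$$
g_0=\min(|w|^2,1),\qquad g_1=\frac{z^{2N}}{|x|^2+z^{2N}}.
$$

Clearly $\bar g_0=0$, and (16) gives $\bar g_1\ge1/5$.

Suppose a schedule satisfies $\langle g_0\rangle_{A,\gamma}\to0$. Then its posterior concentrates on $B$, whose unnormalized mass is $O(A^{-1/2}L^{m-1})$. The slab $|z-1|\le A^{-1/4}$ in $[-2,2]^d$ is eventually disjoint from $B$, and has unnormalized mass at least $cA^{-1/4}e^{-C\gamma}$. It follows that $\gamma\ge c'L$ eventually.

On the region $|w|\le\gamma^{-1/2}$, $|u_1|\le(A\gamma)^{-1/2}$, both $AK$ and $\gamma R$ are bounded. Here we use $K\le Cu_1^2$ and $R\le C|w|^2$ near $0$. The normalizing constant is thus at least $cA^{-1/2}\gamma^{-d/2}$. By (15), for every fixed $\Lambda$,

$$
\langle\mathbf 1_{T_\Lambda}\rangle_{A,\gamma}\le C_\Lambda L^{m-1}\gamma^{-3d/2}\longrightarrow0.
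$$

Since $g_1\le\Lambda^{-2}$ on $B\setminus T_\Lambda$, letting $\Lambda\to\infty$ gives $\langle g_1\rangle_{A,\gamma}\to0\ne\bar g_1$. □

*Proof of Theorem 1.3.* The model (4) is the case $m=2$, $\ell=1$, $N=4$, and we may take $M=2$. The expansion of the restricted mean is (1).

Fix an admissible schedule. Let $\phi(y)$ be bounded, measurable and homogeneous of degree zero. We estimate $\int\phi\,e^{-AK-\gamma R}d\mu$. The complement of $B$ contributes $O(e^{-\gamma/4})$. By (15) and (3), $T_2$ contributes

$$
O(A^{-1/2}L\gamma^{-2})=o(A^{-1/2}\gamma^{-1/2}).
$$

On $B\setminus T_2$, the integral of $e^{-AK-\gamma u^2}$ over $u$ equals

$$
\sqrt{2\pi}\,\bigl(2\gamma+AH^2(1-z)^4\bigr)^{-1/2}+O(e^{-\gamma/4}).
$$

Rescale $y$ by $\gamma^{-1/2}$. We have $\gamma^4/A\to0$, and the bound $H\ge\frac34|x|^2|y|$ permits dominated convergence. For a constant $c_0>0$, we obtain

$$
A^{1/2}\gamma^{1/2}\int\phi\,e^{-AK-\gamma R}d\mu
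\longrightarrow c_0\int_{\mathbb R^4}\frac{\phi(y)\,e^{-|y|^2}}{|x|^2|y|}\,dy.\tag{17}
$$

In particular, $P_\gamma^1(L)\asymp\gamma^{-1/2}$ by Proposition 2.3. The polynomial $P_\gamma^1$ is affine, with slope $\int e^{-\gamma R}d\omega$. Take $\chi$ supported in $B$, and let $A\to\infty$ with $\gamma$ fixed in (14) and (15). By (7), this slope is $O(\gamma^{-2})$. Now (10) gives

$$
\langle AK\rangle_{A,\gamma}=\tfrac12+O(\gamma^{-3/2})=\tfrac12+o(1/L).
$$

For the covariance, put $g=(z^2-4x_1^2)/|y|^2$, so that $(X_+\cdot\theta)(X_-\cdot\theta)=2Kg$. Both posteriors are invariant under $u\mapsto-u$, which fixes $K$ and negates $\theta$. Under either posterior,

$$
A\operatorname{Cov}(f_+,f_-)=A\operatorname{Var}(K)+2\langle AKg\rangle.
$$

The first term is at most $\langle AK\cdot K\rangle$. It vanishes in the limit, by (2) and Corollary 2.4 applied to the observable $K$. Since $\lambda=1/2$, the second term has the same limit as $\langle g\rangle$.

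On $T_2$ we have $|x|/|z|\le2|z|^3$, so (16) gives $\bar g=1$.

By (17), the localized law of $y/|y|$ converges to the law on $S^3$ with density proportional to $|x|^{-2}$. Write $z=\cos\vartheta$ on this sphere. The density cancels the surface factor $\sin^2\vartheta$, so $\vartheta$ is uniform on $[0,\pi]$. Thus $z^2$ has mean $1/2$ and $x_1^2$ has mean $1/6$. Consequently,

$$
\langle g\rangle_{A,\gamma}\longrightarrow\frac12-\frac46=-\frac16.\qquad\square
$$

**Remark 4.1 (empirical losses).** Let $W$ be compact, and let $K$ be an expected loss satisfying the assumptions of [4, Section 1.1], as in (4). Write $\widehat K_n$ for its empirical version. Take an admissible schedule with $A=n\beta$ and $\sigma:=\sqrt n\,\beta=o(L^{-2})$. This includes Dury's choice $\beta=n^{-3/4}$, $\gamma=(\log n)^2$.

By [4, equations (20)–(21)],

$$
\mathbb E\bigl|e^{-cA(\widehat K_n-K)}-1\bigr|=O(\sigma)
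$$

uniformly on $W$ and for $c\in[1/2,2]$. So passing to the empirical posterior changes $\langle\phi\rangle_{A,\gamma}$ by $O_{\mathbb P}(\sigma)$ whenever $\langle|\phi|\rangle_{A,\gamma}=O(1)$. This covers $g$, $AKg$, and the scaled moments that make up the covariance in Theorem 1.3.

The empirical and population log partition functions at weight $cA$ likewise differ by $O_{\mathbb P}(\sigma)$. The former is convex in $c$. The latter has bounded second derivative on $[1/2,2]$, because its values at $c=1/4$ and $c=2$ differ by $O(1)$ [4, Theorem 4.2]. Difference quotients with step $\sqrt\sigma$ show that the empirical posterior mean of $A\widehat K_n$ equals

$$
\langle AK\rangle_{A,\gamma}+O_{\mathbb P}(\sqrt\sigma)=\langle AK\rangle_{A,\gamma}+o_{\mathbb P}(1/L).
$$

For these schedules, the localized limits in Theorem 1.2, part 1, and Theorem 1.3 therefore hold in probability for the empirical estimators.
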